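\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{\textbf{Geometric Step-Sizes Are Optimal for String-Averaging Projected Subgradient Methods}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the iteration complexity of the String-Averaging Projected Subgradient Method (SA-PSM) of Censor and Zaslavski, in Hilbert space and without any regularity assumption on the constraint sets. Among all step-sizes fixed in advance, the geometric ones used in superiorization are optimal up to an absolute constant. If the constraints are not redundant, or if the subgradients are not normalized, they bring the objective excess and the distances to the sets below $\eps$ in order $\eps^{-2}\log(1/\eps)$ iterations. This is one logarithm more than is needed with exact projections onto the feasible region. Our lower bound matches in the accuracy, the string lengths, the weights and the degree of redundancy. In contrast, no nonincreasing step-size sequence chosen independently of $\eps$ improves on order $\eps^{-3}$. The upper bound extends to inconsistent constraints: a single superiorized run competes, in both objective value and proximity, with every point of the domain.
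\end{abstract}

\textbf{Keywords and phrases}: Constrained minimization, geometric step-sizes, inconsistent constraints, iteration complexity, lower bounds, restarts, string-averaging, subgradient method, superiorization.\bigskip

\textbf{2020 Mathematics Subject Classification (MSC)}: 65K10, 90C25, 90C60

\section{Introduction}

\textbf{The problem}: Let $C_1,C_2,\dots,C_m$ be nonempty closed convex subsets of a real Hilbert space $H$ and let $\phi:H\to\mathbb{R}$ be convex and continuous. We study the problem
\begin{equation}
\operatorname{minimize}\{\phi(x)\mid x\in C:=\cap_{i=1}^m C_i\},\label{eq:prob}
\end{equation}
with optimal value $\phi^*$, when projecting onto each $C_i$ is easy and projecting onto $C$ is not. The Projected Subgradient Method (PSM) projects onto $C$ after each subgradient step. The String-Averaging Projected Subgradient Method (SA-PSM) of Censor and Zaslavski \cite{cz14} applies instead an average $P_{\Omega_k,w_k}$ of products of projections onto the sets $C_i$:
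\begin{equation}
x^{k+1}=P_{\Omega_k,w_k}\left(x^k-\alpha_k s^k/\Vert s^k\Vert\right),\qquad s^k\in\partial\phi(x^k).\label{eq:iter}
\end{equation}
In Euclidean space, under a boundedness assumption, the distance from $x^k$ to the solution set tends to zero \cite[Theorem 9]{cz14} whenever
\begin{equation}
\alpha_k\to0\quad\text{and}\quad\textstyle\sum_k\alpha_k=\infty.\label{eq:dimin}
\end{equation}
We ask how many iterations the method needs, and which step-sizes make this number smallest.

\textbf{Motivation}: Cheaper iterations are worthwhile only if their number does not grow too much. Suppose that the iterates stay in a set of diameter $R$ on which the subgradients have norm at most $L$. Call $x$ an $\eps$\textit{-solution} if
\begin{equation}
r(x):=\max_{1\le i\le m}d(x,C_i)\le\eps R\quad\text{and}\quad\phi(x)\le\phi^*+\eps LR.\label{eq:sol}
\end{equation}
We use the \textit{proximity function} $r$ because $d(x^k,C)$ obeys no uniform rate, as two lines meeting at a small angle show. PSM needs order $\eps^{-2}$ iterations, which is optimal in high dimension \cite{ny83}. SA-PSM appears to face a conflict. Steps of size $\alpha$ can hold the iterates at a distance of order $\sqrt{\alpha}$ from the sets, while the steps must add up to order $1/\eps$. This suggests $\alpha\approx\eps^2$ and $\eps^{-3}$ iterations.

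With summable step-sizes, (\ref{eq:iter}) is instead a \textit{superiorized} feasibility-seeking algorithm \cite{hgdc12,cz15}. The customary choice there is $\alpha_k=\alpha_0a^k$, with a kernel $a$ slightly below $1$. Superiorization is meant to reduce $\phi$ and makes no claim to minimize it. Yet in the tomographic experiment of \cite{cdhst14} it compared favorably with PSM in both objective value and running time. One would like to know whether such behavior has a mathematical basis.

\textbf{Contribution}: Let the strings have length at most $\bar q$ and weight at least $\Delta$. Our main result, Theorem \ref{thm:main}, states that the least number of iterations with which preassigned step-sizes can guarantee an $\eps$-solution is, up to absolute constants,
\begin{equation}
\frac{\bar q}{\Delta}\cdot\frac{\bar\rho}{\eps^2}\,\log_2\frac{2}{\bar\rho\,\eps},\qquad\bar\rho:=\min\{\rho,1/\eps\},\label{eq:law}
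\end{equation}
and that geometric step-sizes achieve it. Here the constraints are assumed to raise the minimum of $\phi$ by at least $LR/\rho$. The parameter $\rho$ is not a regularity constant of the sets. It enters only through the division by $\Vert s^k\Vert$ in (\ref{eq:iter}), and it disappears if one divides by $L$ instead. No Slater point, error bound or Lagrange multiplier is assumed.

The conflict described above is resolved as follows. The step-size acts as the reciprocal of a penalty parameter, and each problem has a suitable value of it between $\eps^2$ and $\eps$. At that value $\eps^{-2}$ iterations suffice, because slower progress in $\phi$ is compensated by the gain from being slightly infeasible. A geometric sequence spends this much time at every scale, and the lower bound shows that this cost cannot be avoided.

The upper bound rests on an argument that does not require $C\neq\emptyset$. It yields a guarantee for superiorization (Theorem \ref{thm:sup}): for \textit{every} point $y$ of the domain, the same run contains an iterate with $r(x^k)=O(r(y)+\sqrt{1-a})$ and $\phi(x^k)\le\phi(y)+O(r(y)+\sqrt{1-a})$. One may take for $y$ a solution, the output of a competing algorithm, or the true image behind noisy data.

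Finally, Theorem \ref{thm:any} shows that restarted geometric step-sizes satisfy (\ref{eq:dimin}) and give accuracy $O(\sqrt{\log N/N})$ after $N$ iterations, for all $N$. No nonincreasing sequence does better than order $N^{-1/3}$.

Our guarantees concern a point selected from the run according to its recorded values of $r$ and $\phi$. They do not concern the limit, or the first iterate that meets a proximity tolerance. Some selection is necessary: by Theorem \ref{thm:any}, the last iterate, and any average with preassigned weights, needs order $\eps^{-3}$ iterations.

\textbf{Relation with previous works}: String-averaging originates in \cite{ceh01} and its dynamic form in \cite{cz13}. The closest quantitative results known to us are the following.

\textbf{Nedi\'{c} and Chakraborty:} Error estimates for subgradient methods with random feasibility steps are given in \cite{nedic11,cn26}. They rely on a linear error bound for the constraints, and deteriorate with its constant.

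\textbf{Zaslavski, and Merchav and Sabach:} The monograph \cite{zas21} studies approximate solutions reached by combining subgradient and fixed point steps under computational errors. For a bilevel method of the same type, \cite{ms23} obtains the rates $k^{-b}$ for the inner objective and $k^{-(1-b)}$ for the outer one. With a squared proximity function as inner objective, the best choice $b=2/3$ corresponds to $\eps^{-3}$ iterations. We know of no better regularity-free bound for iterations of the form (\ref{eq:iter}) with preassigned step-sizes, and of no matching lower bound.

\textbf{Censor and coauthors:} The question whether superiorization improves on the unperturbed algorithm is addressed in \cite{cz15,cl21,bc26}. We compare instead with the optimum, and with arbitrary points. A link between superiorization and regularized minimization is developed in \cite{cps20}, and restarting the geometric step-sizes was proposed in \cite{acgt23}.

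\textbf{Polyak:} If the step-size may depend on the current iterate, Polyak's switching rule \cite{polyak67} applies: take objective steps only when $r(x^k)\le\eps R$. This needs $O(\bar q\Delta^{-1}\eps^{-2})$ iterations, as we recall at the end of Section \ref{sec:main}. Our subject is the method as formulated in \cite{cz14}, where the step-sizes are chosen at initialization.

\textbf{Goffin, and Lan and Monteiro:} Geometric step-sizes are classical for sharp minima \cite{goffin77}, and searching geometrically for a penalty parameter is used in \cite{lm13}, where multipliers are assumed to exist. Our selection rule borrows from Lagrangian relaxation the familiar device of mixing two solutions.

\textbf{Paper layout}: Section \ref{sec:method} contains the method and its basic estimates, and Section \ref{sec:geo} the guarantee for geometric step-sizes. Formula (\ref{eq:law}) is proved in Section \ref{sec:main}. Section \ref{sec:any} treats restarts, monotone step-sizes and preassigned outputs.

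\section{The string-averaging projected subgradient method and its basic estimates\label{sec:method}}

We keep the terminology of \cite{cz14}. In this section and the next, $C$ may be empty. The function $r$ of (\ref{eq:sol}) is convex and $1$-Lipschitz.

Let $P_i$ be the metric projection onto $C_i$. A \textit{string} is a vector $t=(t_1,\dots,t_q)$ with entries in $\{1,\dots,m\}$, and $P[t]:=P_{t_q}\cdots P_{t_1}$. A finite set $\Omega$ of strings is \textit{fit} if every index occurs in at least one of them. Given $\Delta\in(0,1]$ and an integer $\bar q\ge1$, let $\mathcal{M}_*$ consist of the pairs $(\Omega,w)$ in which $\Omega$ is a fit set of strings of length at most $\bar q$, and the weights $w(t)\ge\Delta$, $t\in\Omega$, add up to $1$. Put
\[
P_{\Omega,w}(x):=\sum_{t\in\Omega}w(t)P[t](x),\qquad\kappa:=\bar q/\Delta\ge1.
\]
We do not need the conventions $\Delta<1/m$ and $\bar q\ge m$ of \cite{cz14}.

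\begin{algorithm}\label{alg}
\textbf{The SA-PSM of \cite{cz14}}

\textbf{(0) Initialization}: Choose step-sizes $\alpha_k\ge0$ and a point $x^0\in H$.

\textbf{(1) Iterative step}: If $0\in\partial\phi(x^k)$, put $g^k=0$. Otherwise take any $s^k\in\partial\phi(x^k)$ and put $g^k=s^k/\Vert s^k\Vert$. Take any $(\Omega_k,w_k)\in\mathcal{M}_*$ and put
\[
x^{k+1}=P_{\Omega_k,w_k}(x^k-\alpha_kg^k).
\]
\end{algorithm}

A sequence so generated is a \textit{run}. The next condition is assumed throughout.

\begin{condition}\label{cond}
The run stays in a convex set $B$ of diameter at most $R$, and all subgradients of $\phi$ at points of $B$ have norm at most $L$, where $L,R>0$.
\end{condition}

Under the assumptions of \cite[Theorem 9]{cz14} this holds, from $x^1$ on, with a ball $B$ (see \cite[Lemma 7]{cz14}). Whether or not $C$ is empty, the run stays in $B$ if $x^0\in B$ and every string ends with the index of a set contained in $B$.

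We also treat the \textit{unnormalized variant} of Algorithm \ref{alg}, in which $s^k/\Vert s^k\Vert$ is replaced by $s^k/L$. For a level $\zeta$ between $\inf_B\phi$ and $\sup_B\phi$, define $\varrho(\zeta)\in[1,\infty]$ by
\begin{equation}
\varrho(\zeta):=
\begin{cases}
LR/(\zeta-\inf_B\phi) & \text{for Algorithm \ref{alg},}\\
1 & \text{for the unnormalized variant.}
\end{cases}\label{eq:rho}
\end{equation}
For example, if $\phi$ is the total variation and $0\in B$, the first expression is $LR/\zeta$. We abbreviate
\[
r_k:=r(x^k),\qquad\phi_k:=\phi(x^k),\qquad\psi_k(z):=\langle g^k,x^k-z\rangle.
\]
Since $\Vert g^k\Vert\le1$, we have
\begin{equation}
\psi_k(z)\ge-R\quad\text{for all }z\in B.\label{eq:triv}
\end{equation}

The first lemma is the usual Fej\'{e}r estimate, written for a comparison point that need not be feasible.

\begin{lemma}\label{lem:step}
For all $z\in H$ and $k\ge0$,
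\begin{equation}
\Vert x^k-z\Vert^2-\Vert x^{k+1}-z\Vert^2\ge2\alpha_k\psi_k(z)-\frac32\alpha_k^2+\frac{r_k^2}{4\kappa}-2\bar q\,r(z)^2.\label{eq:step}
\end{equation}
\end{lemma}

\begin{proof}
Let $u_0:=x^k-\alpha_kg^k$. For $t\in\Omega_k$ put $u_j:=P_{t_j}(u_{j-1})$, $d_j:=\Vert u_j-u_{j-1}\Vert$ and $E_t:=\sum_jd_j^2$. Since $\langle u_{j-1}-u_j,P_{t_j}(z)-u_j\rangle\le0$,
\begin{align*}
\Vert u_j-z\Vert^2-\Vert u_{j-1}-z\Vert^2&=-d_j^2+2\langle u_{j-1}-u_j,z-u_j\rangle\\
&\le-d_j^2+2d_jr(z)\le-d_j^2/2+2r(z)^2.
\end{align*}
Summing along each string and using the convexity of the squared norm gives
\[
\Vert x^{k+1}-z\Vert^2\le\Vert u_0-z\Vert^2-\frac12\sum_{t\in\Omega_k}w_k(t)E_t+2\bar q\,r(z)^2.
\]
Some string $t$ visits a set farthest from $u_0$, and for it $r(u_0)\le\sum_jd_j\le(\bar qE_t)^{1/2}$. Hence $\sum_tw_k(t)E_t\ge r(u_0)^2/\kappa$. It remains to insert $r(u_0)^2\ge r_k^2/2-\alpha_k^2$ and $\Vert u_0-z\Vert^2\le\Vert x^k-z\Vert^2-2\alpha_k\psi_k(z)+\alpha_k^2$.
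\end{proof}

\begin{lemma}\label{lem:angle}
Let $z\in B$ and $\phi(z)\le\zeta\le\sup_B\phi$.

(i) If $\phi_k\ge\zeta$, then $\psi_k(z)\ge(\phi_k-\zeta)/L$.

(ii) If $\phi_k<\zeta$, then $\psi_k(z)\ge-2\varrho(\zeta)(\zeta-\phi_k)/L$.
\end{lemma}

\begin{proof}
If $g^k=0$, then $\phi_k\le\zeta$ and both claims are clear. Otherwise $\langle s^k,x^k-z\rangle\ge\phi_k-\zeta$. This gives (i), and also (ii) for the unnormalized variant.

For (ii) in the normalized case, put $d:=\zeta-\phi_k$ and $G:=\zeta-\inf_B\phi\ge d>0$. The subgradient inequality yields $\Vert s^k\Vert R\ge\phi_k-\inf_B\phi=G-d$. If $d\le G/2$, then $\psi_k(z)\ge-d/\Vert s^k\Vert\ge-2Rd/G$. If $d>G/2$, the same bound follows from (\ref{eq:triv}).
\end{proof}

\section{The method with geometric step-sizes\label{sec:geo}}

We first specify how a point is selected from the iterates $x^0,\dots,x^{N-1}$.

\begin{definition}\label{def:out}
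Let $\eta>0$ and suppose that $r_k\le\eta$ for some $k<N$. Among such indices let $i$ minimize $\phi_k$. If no $j<N$ has $\phi_j<\phi_i$, put $\hat x(\eta):=x^i$. Otherwise, among the indices $j<N$ with $\phi_j<\phi_i$, all of which have $r_j>\eta$, take one that minimizes $(\phi_j-\phi_i)/r_j$, and put
\[
\hat x(\eta):=x^i+\frac{\eta}{r_j}(x^j-x^i).
\]
\end{definition}

By convexity, $r(\hat x(\eta))\le2\eta$, $\phi(\hat x(\eta))\le\phi_i$, and
\begin{equation}
\phi(\hat x(\eta))\le\phi_i+\frac{\eta}{r_k}(\phi_k-\phi_i)\quad\text{for all }k<N\text{ with }r_k>\eta.\label{eq:out}
\end{equation}

The following theorem is our guarantee for superiorization with kernel $a=2^{-1/n}$. The run in it does not depend on the comparison point $y$.

\begin{theorem}\label{thm:sup}
Let $n\ge2$ be an integer, $\alpha_k=R\,2^{-k/n}$ and $N=\lceil n\log_2n\rceil$. Consider any run and any $y\in B$ with $\rho:=\varrho(\phi(y))<\infty$, and put
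\[
\sigma:=\left(2\bar q\,r(y)^2+R^2/n\right)^{1/2}.
\]

(i) For every $\eta\ge8\sqrt{\kappa\rho}\,\sigma$ the point $\hat x(\eta)$ is defined, and
\[
r(\hat x(\eta))\le2\eta,\qquad\phi(\hat x(\eta))\le\phi(y)+2L\sigma.
\]

(ii) There is an index $k<N$ such that
\[
r(x^k)\le2304\,\kappa\rho\sqrt{\bar q}\,\sigma,\qquad\phi(x^k)\le\phi(y)+6L\sigma.
\]
\end{theorem}

The proof uses only one property of geometric sequences.

\begin{definition}
The step-sizes $\alpha_0,\dots,\alpha_{N-1}$ are said to $n$\texttt{-cover} an interval $I$ if, for every $\beta\in I$, there are $n$ consecutive indices $k<N$ with $\beta\le\alpha_k\le2\beta$.
\end{definition}

If $\alpha_k=\alpha_02^{-k/n}$ and $0<\beta_0\le\alpha_0/2$, then
\begin{equation}
\text{the first }\lceil n\log_2(\alpha_0/\beta_0)\rceil\text{ step-sizes $n$-cover }[\beta_0,\alpha_0/2].\label{eq:cover}
\end{equation}
Indeed, for $\beta$ in this interval take the $n$ indices starting at $\lceil n\log_2(\alpha_0/(2\beta))\rceil$.

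We prepare the proof of Theorem \ref{thm:sup} with two lemmas. The number $h$ in the first one will be determined by the run, and is therefore unknown when the step-sizes are chosen.

\begin{lemma}\label{lem:key}
Let $z\in B$ and let the positive numbers $\sigma,\eps,\lambda,\eta$ satisfy
\begin{equation}
\sigma^2\ge2\bar q\,r(z)^2+\frac{R^2}{n},\quad2\sigma\le\eps R,\quad1\le\lambda\le\frac1\eps,\quad\eta^2\ge32\kappa\lambda\sigma^2.\label{eq:hyp}
\end{equation}
Suppose that $\alpha_0,\dots,\alpha_{N-1}$ $n$-cover $[\lambda\sigma^2/R,\ \sigma^2/(\eps R)]$. Then for every $h\ge\eps R$ there is an index $k<N$ for which one of the following holds:

(a) $r_k\le\eta$ and $\psi_k(z)<h$;

(b) $r_k>\eta$ and $\psi_k(z)<-\lambda h\,r_k/\eta$.
\end{lemma}

\begin{proof}
Suppose that (a) and (b) fail for all $k<N$. If $h>R/\lambda$, they still fail when $h$ is replaced by $R/\lambda\ge\eps R$; for (b) this follows from (\ref{eq:triv}). We may thus assume that $\eps R\le h\le R/\lambda$. Then $\beta:=\sigma^2/h$ lies in the covered interval. Since $h\ge2\sigma$, there are $n$ consecutive indices $k<N$ with
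\[
\sigma^2\le\alpha_kh\le2\sigma^2\quad\text{and}\quad\alpha_k\le\sigma\le h/2.
\]
Fix such a $k$ and put $Q_k:=2\alpha_k\psi_k(z)-\frac32\alpha_k^2+r_k^2/(4\kappa)$. If $r_k\le\eta$, the failure of (a) gives
\[
Q_k\ge2\alpha_kh-\tfrac34\alpha_kh>\sigma^2.
\]
If $s:=r_k/\eta>1$, the failure of (b) and (\ref{eq:hyp}) give
\[
Q_k\ge-4\lambda\sigma^2s-\tfrac32\sigma^2+8\lambda\sigma^2s^2>\sigma^2.
\]
By Lemma \ref{lem:step}, $\Vert x^k-z\Vert^2$ therefore decreases by more than $\sigma^2-2\bar q\,r(z)^2\ge R^2/n$ at each of $n$ consecutive iterations. This is impossible, since it is at most $R^2$ at the first of them.
\end{proof}

\begin{lemma}\label{lem:out}
Let $y\in B$ and $\varrho(\phi(y))\le\rho\le\infty$. If the assumptions of Lemma \ref{lem:key} hold with $z=y$ and $\lambda=\min\{2\rho,1/\eps\}$, then $\hat x(\eta)$ is defined and $\phi(\hat x(\eta))\le\phi(y)+\eps LR$.
\end{lemma}

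\begin{proof}
For $h=R$, alternative (b) is excluded by (\ref{eq:triv}). Hence $r_k\le\eta$ for some $k<N$, and $\hat x(\eta)$ is defined. Let $i$ be as in Definition \ref{def:out} and put
\[
h:=(\phi_i-\phi(y))/L.
\]
If $h\le\eps R$ we are done. Otherwise we apply Lemma \ref{lem:key} with this $h$. By the choice of $i$ and Lemma \ref{lem:angle}(i), alternative (a) never holds. So some $k<N$ satisfies
\[
r_k>\eta\quad\text{and}\quad-R\le\psi_k(y)<-\lambda h\,r_k/\eta.
\]
This forces $\lambda<R/h<1/\eps$, so $\lambda=2\rho$. Since $\psi_k(y)<0$, Lemma \ref{lem:angle} with $\zeta=\phi(y)$ shows first that $\phi_k<\phi(y)$, and then that $\phi(y)-\phi_k>Lh\,r_k/\eta$. As $\phi_i>\phi(y)$, inequality (\ref{eq:out}) gives $\phi(\hat x(\eta))<\phi_i-Lh=\phi(y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sup}]
By (\ref{eq:cover}), the first $N$ step-sizes $n$-cover $[R/n,R/2]$. Every iterate satisfies $r_k\le\sigma+R$ and $\phi_k\le\phi(y)+LR$. Hence (i) is immediate if $2\sigma>R$, and (ii) is immediate if $6\sigma>R$.

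(i) Let $\eps:=2\sigma/R\le1$ and $\lambda:=\min\{2\rho,1/\eps\}$. Then (\ref{eq:hyp}) holds with $z=y$, and the interval $[\lambda\sigma^2/R,\sigma/2]$ lies in $[R/n,R/2]$. Lemma \ref{lem:out} gives the claim.

(ii) Let $\eps:=6\sigma/R\le1$, $\xi:=\sigma/\sqrt{\bar q}\ge r(y)$ and $\eta:=2304\,\kappa\rho\sqrt{\bar q}\,\sigma$. We compare the run with a point that exploits a little extra infeasibility. Put
\[
D:=\phi(y)-\inf\{\phi(x)\mid x\in B,\ r(x)\le2\xi\},\qquad\zeta:=\phi(y)-D/2.
\]
Then $0\le D\le\phi(y)-\inf_B\phi$, so $\varrho(\zeta)\le2\rho$. Choose $z\in B$ with $r(z)\le2\xi$ and $\phi(z)\le\zeta$, taking $z=y$ if $D=0$. Put
\[
h:=\eps R+D/(2L),\qquad\lambda:=\min\{8\rho\eta/\xi,\ 1/\eps\}.
\]
The assumptions of Lemma \ref{lem:key} hold with $3\sigma$ in place of $\sigma$. Indeed, $2\bar q\,r(z)^2+R^2/n\le9\sigma^2$, the choice of $\eta$ gives $32\kappa\lambda(3\sigma)^2\le\eta^2$, and the required interval again lies in $[R/n,R/2]$.

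Suppose that $r_k>\eta$. Then $r_k>\xi$, and the point $y+(\xi/r_k)(x^k-y)$ belongs to $B$ and has proximity at most $2\xi$. By convexity and the definition of $D$,
\[
\zeta-\phi_k\le\phi(y)-\phi_k\le D\,r_k/\xi\le2Lh\,r_k/\xi.
\]
Lemma \ref{lem:angle} now yields $\psi_k(z)\ge-8\rho h\,r_k/\xi$, while (\ref{eq:triv}) yields $\psi_k(z)\ge-\eps^{-1}h\,r_k/\eta$. Thus alternative (b) never holds. Consequently some $k<N$ has $r_k\le\eta$ and $\psi_k(z)<h$. By Lemma \ref{lem:angle}(i), $\phi_k<\zeta+Lh=\phi(y)+6L\sigma$.
\end{proof}

\section{Main complexity result\label{sec:main}}

From now on fix $L,R>0$, $\Delta\in(0,1]$, $\bar q\ge2$ and $\rho\in[4,\infty]$. Let $\mathcal{P}(\rho)$ be the class of problems (\ref{eq:prob}), with arbitrary $H$ and $m$ and with a set $B$ as in Condition \ref{cond}, such that
\[
\emptyset\ne C\subseteq B\quad\text{and}\quad\varrho(\phi^*)\le\rho.
\]
Each such problem has a solution $x^*$, since $C$ is weakly compact. The last inequality is no restriction when $\rho=\infty$. For the unnormalized variant it is never a restriction, and there we always take $\rho=4$.

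\begin{definition}
Step-sizes $\alpha_0,\dots,\alpha_{N-1}\in[0,R]$ \texttt{attain accuracy} $\eps$ if, for every problem in $\mathcal{P}(\rho)$ and every run with these step-sizes that stays in $B$, the convex hull of $x^0,\dots,x^N$ contains an $\eps$-solution. We denote by $N^*(\eps)$ the least $N$ for which such step-sizes exist.
\end{definition}

\begin{theorem}\label{thm:main}
There are absolute constants $c_1,c_2>0$ such that, for $0<\eps\le2^{-12}$ and $\bar\rho:=\min\{\rho,1/\eps\}$,
\begin{equation}
c_1\frac{\kappa\bar\rho}{\eps^2}\log_2\frac{2}{\bar\rho\eps}\le N^*(\eps)\le c_2\frac{\kappa\bar\rho}{\eps^2}\log_2\frac{2}{\bar\rho\eps}.\label{eq:main}
\end{equation}
The upper bound is achieved by
\begin{equation}
n=\left\lceil\frac{256\kappa\bar\rho}{\eps^2}\right\rceil,\qquad\alpha_k=\frac{2R}{n\eps}\,2^{-k/n},\qquad N=\left\lceil n\log_2\frac{2}{\bar\rho\eps}\right\rceil,\label{eq:opt}
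\end{equation}
for which $\hat x(\eps R/2)$ is an $\eps$-solution. The lower bound holds already for polyhedral problems in $\mathbb{R}^4$, with strings and weights that do not change between iterations.
\end{theorem}

For the lower bound we need a family of test problems, which we now construct. After rescaling we may take $L=1$ and $R=4$.

\textbf{The sets and strings.} Let $B$ be the closed ball of radius $2$ about the origin of $\mathbb{R}^4$. Put $p:=\lfloor\bar q/2\rfloor$, $m:=p+1$ and $\theta:=512\eps\le1/8$. We use a fan of planes and a square:
\begin{align*}
C_j&:=\{(s\cos(j\theta/p),\,v,\,s\sin(j\theta/p),\,0)\mid s,v\in\mathbb{R}\},\quad j=1,\dots,p,\\
C_m&:=\{(u,v,0,0)\mid0\le u\le1,\ 0\le v\le1\}.
\end{align*}
Their intersection $C$ is the side $u=0$ of the square. A point of the square is at distance $u\sin\theta\ge256\eps u$ from $C_p$, so
\begin{equation}
\text{every $\eps$-solution in the square has }u\le1/64.\label{eq:usmall}
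\end{equation}

At every iteration use the string $(1,\dots,p,p-1,\dots,1,m)$, of length $2p$, with weight $w_0$, and the string $(m)$ with weight $1-w_0$. Here $w_0:=\Delta$ if $\Delta\le1/2$; otherwise $w_0:=1$ and the second string is omitted. Start from $x^0=(0,1,0,0)$. All iterates $x^k=(u_k,v_k,0,0)$ then lie in the square. Put
\[
\omega:=1-w_0\left(1-\cos^{2p}(\theta/p)\right),\qquad\tau:=\lfloor p/(w_0\theta^2)\rfloor.
\]
From $1-\cos^{2p}(\theta/p)\le\theta^2/p$, $p\ge\bar q/3$ and $w_0\le2\Delta$ we obtain
\begin{equation}
\omega\ge1-1/\tau,\qquad\tau\ge\kappa/(12\theta^2)\ge2^{-22}\kappa/\eps^2.\label{eq:tau}
\end{equation}

Suppose that the first three coordinates of $x^k-\alpha_kg^k$ are $(\tilde u_k,\tilde v_k,0)$, with $\tilde u_k\ge0$. Along the long string the first coordinate becomes $\min\{1,\tilde u_k\cos^{2p}(\theta/p)\}$, and along the short one it becomes $\min\{1,\tilde u_k\}$. Therefore
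\begin{equation}
u_{k+1}\ge\omega\min\{1,\tilde u_k\},\qquad v_{k+1}=\min\{1,\max\{0,\tilde v_k\}\},\label{eq:dyn}
\end{equation}
with equality in the first relation if $\tilde u_k\le1$.

\textbf{The objective functions.} Let $1\le\mu\le\rho/4$, with $\mu$ finite, and let $A\subset\mathbb{R}^2$ be a finite set of vectors of norm at most $1/(2\mu)$. For $a=(a_1,a_2)\in A$ and $\nu\in\{1,1/\mu\}$ put
\[
s(a,\nu):=\left(a_1,a_2,0,\sqrt{\nu^2-\Vert a\Vert^2}\right),\qquad\phi(x):=\max_{a,\nu}\langle s(a,\nu),x\rangle.
\]
Since $\Vert s(a,\nu)\Vert=\nu$, the function $\phi$ is $1$-Lipschitz. All its subgradients have fourth coordinate at least $1/(2\mu)$. Hence none of them vanishes, and $\phi(0,0,0,-2)\le-1/\mu$. In every example below $\phi^*=0$, so $\varrho(\phi^*)\le4\mu\le\rho$ and the problem belongs to $\mathcal{P}(\rho)$.

On the square, $\phi=\max_{a\in A}(a_1u+a_2v)$. If $a$ attains this maximum at $x^k$, then $s(a,\nu_k)\in\partial\phi(x^k)$ for either value of $\nu_k\in\{1,1/\mu\}$, and this subgradient gives
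\begin{equation}
(\tilde u_k,\tilde v_k)=(u_k,v_k)-(\alpha_k/\nu_k)\,a.\label{eq:move}
\end{equation}
For the unnormalized variant $\mu=1$, so (\ref{eq:move}) holds for it as well.

The next lemma is a converse to the covering property. It says that successful step-sizes must carry enough total length below every scale.

\begin{lemma}\label{lem:nec}
Let $0<\eps\le2^{-12}$, $1\le\mu\le\rho/4$ and $64\eps\le\gamma\le1/(64\mu)$. Divide $0,\dots,N-1$ into consecutive blocks of $\tau$ indices, the last one possibly incomplete. Let $S_1,\dots,S_{\lfloor N/\tau\rfloor}$ be the sums of $\alpha_k$ over the complete blocks. If the step-sizes attain accuracy $\eps$, then
\begin{equation}
\sum_{i:\ \gamma\mu S_i<1/2}\gamma S_i>\frac14.\label{eq:nec}
\end{equation}
\end{lemma}

\begin{proof}
Take $A=\{\gamma(-8,1),\gamma(-4,-1)\}$. On the square,
\[
\phi=\gamma\max\{v-8u,\,-v-4u\},
\]
and $\phi^*=0$. Call a complete block \textit{heavy} if $\gamma\mu S_i\ge1/2$, and \textit{light} otherwise. Choose $\nu_k=1/\mu$ in the heavy blocks and $\nu_k=1$ elsewhere, and put
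\[
b_k:=\gamma\alpha_k/\nu_k\le4\gamma\mu\le1/16.
\]
Call $k$ \textit{useful} if $v_k>2u_k$. We use the first vector of $A$ at useful indices and the second at all others. By (\ref{eq:move}),
\[
(\tilde u_k,\tilde v_k)=
\begin{cases}
(u_k+8b_k,\ v_k-b_k) & \text{if $k$ is useful,}\\
(u_k+4b_k,\ v_k+b_k) & \text{otherwise.}
\end{cases}
\]

At a useful index $u_k<1/2$, so $\tilde u_k\le1$, and (\ref{eq:tau}) and (\ref{eq:dyn}) give $u_{k+1}\ge u_k+8b_k-1/\tau$. At any other index $u_{k+1}\ge u_k-1/\tau$. Summing over a block, complete or not, and using $0\le u_k\le1$, we find
\begin{equation}
\sum_{k\text{ useful in the block}}b_k\le\frac14.\label{eq:useful}
\end{equation}

Put $\delta_k:=b_k$ if $k$ is useful and $\delta_k:=-b_k$ otherwise. By (\ref{eq:dyn}), $1-v_{k+1}\le\max\{0,1-v_k+\delta_k\}$. Since $v_0=1$, induction gives
\[
1-v_k\le\max_{0\le j\le k}\ \sum_{l=j}^{k-1}\delta_l.
\]
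Consider any one of these sums. The first and the last block that it meets contribute at most $1/4$ each, by (\ref{eq:useful}). The blocks in between are complete. A heavy one contributes at most $0$, because in it the $b_l$ add up to at least $1/2$ and the useful ones to at most $1/4$. A light one contributes at most $\gamma S_i$.

If (\ref{eq:nec}) fails, it follows that $v_k\ge1/4$ for all $k\le N$. By (\ref{eq:usmall}), an $\eps$-solution $x$ in the convex hull of the iterates would then satisfy
\[
\phi(x)\ge\gamma(1/4-8/64)=\gamma/8\ge8\eps>\phi^*+\eps LR,
\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For the upper bound, use (\ref{eq:opt}) and take $y=x^*$, $\sigma=R/\sqrt n$, $\eta=\eps R/2$ and $\lambda=\min\{2\rho,1/\eps\}\in[\bar\rho,2\bar\rho]$. The choice of $n$ gives (\ref{eq:hyp}) and $\alpha_0\le R$. By (\ref{eq:cover}), the first $N$ step-sizes $n$-cover $[\bar\rho R/n,\ R/(n\eps)]$, which contains the interval required in Lemma \ref{lem:key}. By Lemma \ref{lem:out}, $\hat x(\eta)$ is an $\eps$-solution.

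For the lower bound put $\mu:=\max\{1,2^{-12}\bar\rho\}$. Then $\mu\le\rho/4$, $\mu\le\bar\rho$ and $2^{12}\mu\eps\le1$. Lemma \ref{lem:nec} applies to each of the numbers
\[
\gamma_j:=2^{j+6}\eps,\qquad0\le j<\ell:=1+\left\lfloor\log_2\frac{1}{2^{12}\mu\eps}\right\rfloor.
\]
Add the $\ell$ inequalities (\ref{eq:nec}). The terms contributed by one block form a geometric progression with ratio $2$, and each is less than $1/(2\mu)$. Their sum is thus less than $1/\mu$. There are at most $N/\tau$ complete blocks, so
\[
N\ge\tau\mu\ell/4.
\]
With $X:=\log_2(2/(\bar\rho\eps))$ we have $\ell\ge\max\{1,X-13\}\ge X/14$. Together with (\ref{eq:tau}) and $\mu\ge2^{-12}\bar\rho$, this proves the lower bound in (\ref{eq:main}).
\end{proof}

For comparison, consider Polyak's rule \cite{polyak67}: $\alpha_k=\eps R/2$ if $r_k\le\eps R$, and $\alpha_k=0$ otherwise. By Lemmas \ref{lem:step} and \ref{lem:angle}(i), $\Vert x^k-x^*\Vert^2$ then decreases by more than $\eps^2R^2/(4\kappa)$ whenever $x^k$ is not an $\eps$-solution. So $4\kappa/\eps^2$ iterations suffice, and the remaining factor in (\ref{eq:main}) is due to fixing the step-sizes in advance.

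\section{Restarts, monotone step-sizes and preassigned outputs\label{sec:any}}

The step-sizes (\ref{eq:opt}) depend on the accuracy and on the parameters of the class. To remove this dependence, define the \textit{restarted sequence} by concatenating stages $j=1,2,\dots$, where stage $j$ consists of the numbers
\[
R\,2^{-j}\,2^{-k/4^j},\qquad k=0,1,\dots,j4^j-1.
\]
It satisfies (\ref{eq:dimin}), because the terms of stage $j$ are at most $R2^{-j}$ and add up to at least $R2^{j-1}$.

\begin{theorem}\label{thm:any}
In the setting of Section \ref{sec:main} the following hold, with absolute constants $c_3,c_4>0$.

(i) If $\rho<\infty$, then for every $N\ge4$ the first $N$ terms of the restarted sequence attain accuracy $48\sqrt{\kappa\rho\,(\log_2N)/N}$.

(ii) For every nonincreasing sequence in $[0,R]$ there are infinitely many $N$ such that its first $N$ terms do not attain accuracy $c_3(\kappa/N)^{1/3}$.

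(iii) Let $0<\eps\le2^{-12}$. Fix $\alpha_0,\dots,\alpha_{N-1}\in[0,R]$ and weights $\pi_0,\dots,\pi_N\ge0$ with sum $1$. If $\sum_k\pi_kx^k$ is an $\eps$-solution for every problem in $\mathcal{P}(\rho)$ and every run that stays in $B$, then $N\ge c_4\kappa/\eps^3$.
\end{theorem}

\begin{proof}
(i) Let $j$ be the last stage completed within $N$ iterations, and regard it as a run in its own right. With $n=4^j$, its step-sizes $n$-cover $[R/n,R2^{-j-1}]$ by (\ref{eq:cover}). Apply Lemma \ref{lem:out} with $y=x^*$, $\sigma=R2^{-j}$, $\eps=2^{1-j}$ and $\eta=8\sqrt{\kappa\rho}\,\sigma$. It shows that accuracy $16\sqrt{\kappa\rho}\,2^{-j}$ is attained. Finally,
\[
4^j\le N<\sum_{i=1}^{j+1}i4^i\le16j4^j,
\]
so $4^{-j}\le8(\log_2N)/N$, which gives the claim.

(ii) We take $L=1$ and $R=4$ as before. Suppose that the first $N$ terms attain an accuracy $\eps\le2^{-12}$, and use Lemma \ref{lem:nec} with $\mu=1$. For $\gamma=1/64$ it shows that some complete block has $S_i<32$, so $\alpha_N<32/\tau$ by monotonicity. For $\gamma=64\eps$ it bounds the total step length from below. In view of (\ref{eq:tau}),
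\begin{equation}
\alpha_N<2^{27}\eps^2/\kappa\quad\text{and}\quad\sum_{k<N}\alpha_k>1/(256\eps).\label{eq:mono}
\end{equation}
Assume that this holds with $\eps=c_3(\kappa/N)^{1/3}$ for all large $N$. Summing the first inequality and comparing with the second gives
\[
\frac{(N/\kappa)^{1/3}}{256c_3}<\sum_{k<N}\alpha_k\le3\cdot2^{27}c_3^2\,(N/\kappa)^{1/3}+O(1)\quad\text{as }N\to\infty.
\]
This is false for $c_3=2^{-13}$.

(iii) We compare two of the test problems of Section \ref{sec:main}, both with $\mu=1$. In the first, $A=\{(-1/8,0)\}$. Denote the first coordinates of its iterates by $u_k'$. By (\ref{eq:dyn}), (\ref{eq:move}) and (\ref{eq:usmall}),
\begin{equation}
u_{k+1}'\ge\omega\min\{1,u_k'+\alpha_k/8\}\quad\text{and}\quad\sum_k\pi_ku_k'\le1/64.\label{eq:first}
\end{equation}

For the second problem put
\[
\gamma:=\frac{1}{16(1+N/\tau)},\qquad K:=\frac{1}{2\sqrt\gamma}\ge2,\qquad A:=\{\gamma(-K,1),(0,0)\}.
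\]
Both vectors have norm at most $1/2$, and $\phi=\gamma\max\{v-Ku,0\}$ on the square. Call $k$ useful if $v_k>Ku_k$, and use the vector $(0,0)$ at all other indices. Put $U_k:=Ku_k/2$ and $\tilde U_k:=K\tilde u_k/2$. At a useful index,
\[
U_k<1/2,\qquad\tilde U_k=U_k+\alpha_k/8\le1,\qquad\tilde v_k=v_k-\gamma\alpha_k.
\]
At any other index $\tilde U_k=U_k$ and $\tilde v_k=v_k$.

We claim that $U_k\le u_k'$ for all $k$. This holds for $k=0$. If it holds for $k$, then $\tilde U_k\le\min\{1,u_k'+\alpha_k/8\}$. In particular $\tilde u_k\le1$, so $U_{k+1}=\omega\tilde U_k\le u_{k+1}'$ by (\ref{eq:dyn}) and (\ref{eq:first}). This proves the claim.

The same relations give $U_{k+1}\ge\tilde U_k-1/\tau$. Summing over $k<N$ shows that the useful step-sizes add up to at most $8(1+N/\tau)$. Hence $v_k\ge1/2$ for all $k\le N$, and
\[
\phi\Big(\sum_k\pi_kx^k\Big)\ge\gamma\Big(\frac12-2\sum_k\pi_kU_k\Big)\ge\gamma\Big(\frac12-\frac1{32}\Big)>\frac\gamma4.
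\]
The left-hand side is at most $4\eps$ by assumption. Thus $1+N/\tau>1/(256\eps)\ge16$, so $N>\tau/(512\eps)$, and (\ref{eq:tau}) completes the proof.
\end{proof}

The first inequality in (\ref{eq:mono}) also shows that the standard PSM step-sizes, of order $k^{-1/2}$, cannot give SA-PSM a worst-case accuracy better than order $N^{-1/4}$.

\end{document}
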